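\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\mmw}{\mathit{mmw}}

\title{FPT-sized DNNFs for CNFs of bounded treewidth need many balanced conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunction gate of a Decomposable Negation Normal Form (\textsc{dnnf}) over $n$ variables is $\alpha$-balanced if both of its inputs depend on more than $n^{\alpha}$ variables. Razgon proved that Decision \textsc{dnnf}s without such gates need size $n^{\Omega((1-\alpha)\sqrt{k})}$ for some \textsc{cnf}s of primal treewidth $k$. He asked whether general \textsc{dnnf}s without such gates can achieve \textsc{fpt} size.

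We show that they cannot, and we determine the worst-case exponent up to an additive constant. For fixed $0<\alpha<1$ and $k \geq 2$, we prove a lower bound of $\Omega(n^{(1-\alpha)k\log_3 2})$ for these \textsc{dnnf}s and an upper bound of $O(n^{(1-\alpha)(k+1)\log_3 2+1})$, which is achieved by Decision \textsc{dnnf}s.

Both bounds extend to circuits that do have balanced gates. Fix also $\beta \geq 0$ and an integer $s \geq 1$. If every certificate may contain $n^{\beta}$ balanced gates, arranged with Strahler number at most $s$, then the exponent is $\max\{1-\alpha-\beta,(1-\alpha)/s\} \cdot k\log_3 2$ to within an additive $2$. Thus \textsc{fpt} size requires certificates with $n^{1-\alpha-o(1)}$ balanced gates, while no certificate can have $n^{1-\alpha}$ of them.
\end{abstract}

\noindent{\bf Keywords:} \textsc{dnnf}, imbalanced conjunction, treewidth, lower bounds.

\section{Introduction}
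\subsection{Statement of the results and motivation}
A \textsc{cnf} with $n$ variables and primal treewidth $k$ can be compiled into a Decomposable Negation Normal Form (\textsc{dnnf}) of size $2^{O(k)}n$ \cite{Darwiche}, and even into a Decision \textsc{dnnf} of this size \cite{Oztok}. Decomposable conjunction is essential here, since non-deterministic read-once branching programs ($1$-\textsc{nbp}s) may need size $n^{\Omega(k)}$ \cite{RazgonAlgo}. This paper is about how much conjunction is needed.

Given a threshold $r$, call a conjunction gate \emph{balanced} if each of its two inputs depends on more than $r$ variables. A \textsc{dnnf} is \emph{$\alpha$-imbalanced} if it has no balanced gate for $r=n^{\alpha}$. Razgon \cite{RazgonImb} introduced this model, adapting a restriction due to Lai, Liu and Yin \cite{Lai}. He proved that $\alpha$-imbalanced \emph{Decision} \textsc{dnnf}s need size $n^{\Omega((1-\alpha)\sqrt{k})}$ for some \textsc{cnf}s of primal treewidth $k$.\footnote{The abstract of \cite{RazgonImb} has $k$ in place of $\sqrt{k}$. The bound stated and proved there, in Theorems 1 and 7, has $\sqrt{k}$.} His Question 1 asks whether general $\alpha$-imbalanced \textsc{dnnf}s always admit \textsc{fpt} size, that is, size $f(k)n^{O(1)}$, and he conjectured that they do not. We are not aware of later progress on this question. Our first result confirms the conjecture, replaces $\sqrt{k}$ by $k$, and identifies the coefficient of $k$. Throughout, $\theta=\log_3 2 \approx 0.63$.

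\begin{theorem} \label{th:alpha}
Fix $0<\alpha<1$ and $k \geq 2$. There are monotone $2$-\textsc{cnf}s of primal treewidth at most $k$ whose $\alpha$-imbalanced \textsc{dnnf}s have size $\Omega(n^{(1-\alpha)\theta k})$. Every \textsc{cnf} of primal treewidth at most $k$ has an $\alpha$-imbalanced Decision \textsc{dnnf} of size $O(n^{(1-\alpha)\theta(k+1)+1})$.
\end{theorem}

One might hope to recover \textsc{fpt} size by admitting a limited use of balanced gates. We measure this use within a single \emph{certificate} (proof tree), in two ways. The first is the number of balanced gates in the certificate. The second is their \emph{Strahler number}, which is one more than the height of the tallest complete binary tree formed by their branching. In an \emph{$(r,b,s)$-\textsc{dnnf}}, every certificate has at most $b$ balanced gates and Strahler number at most $s$, for the threshold $r$ (see Definition \ref{def:adm}). The number of balanced gates in the whole circuit is not restricted. An $\alpha$-imbalanced \textsc{dnnf} is an $(n^{\alpha},0,1)$-\textsc{dnnf}, and every \textsc{dnnf} is an $(r,n,n)$-\textsc{dnnf}. Our main result is that the cost of these restrictions is governed by the single quantity
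\[
\Lambda=\Lambda(n,r,b,s)=\max\left\{\frac{n}{r(b+1)},\ \Big(\frac{n}{r}\Big)^{1/s}\right\}.
\]

\begin{theorem} \label{th:main}
Let $r \in [1,n]$ be real, and let $b \geq 0$ and $s \geq 1$ be integers.
\begin{enumerate}
\item For all $k \geq 2$ and $n \geq 8k^2$ there is a monotone $2$-\textsc{cnf} $\Phi_{n,k}$, not depending on $r,b,s$, with $n$ variables and primal treewidth at most $k$, for which the following holds. If $r \geq 2k^3(\log_3 n)^2$, then every $(r,b,s)$-\textsc{dnnf} representing $\Phi_{n,k}$ has size at least
\[ 2^{-9k}\Lambda^{\theta k}. \]
\item Every \textsc{cnf} with $n$ variables and primal treewidth at most $k$ has a Decision \textsc{dnnf} that is an $(r,b,s)$-\textsc{dnnf} and has size
\[ O\big(2^{13k}\, n\, \Lambda^{\theta(k+1)}\big). \]
For $b=0$ this circuit has no balanced gates.
\end{enumerate}
\end{theorem}

Theorem \ref{th:alpha} is the case $r=n^{\alpha}$, $b=0$, $s=1$, where $\Lambda=n^{1-\alpha}$. Taking $b=\lfloor n^{\beta}\rfloor$ gives the exponent in the abstract. We also learn exactly which restrictions are compatible with \textsc{fpt} size.

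\begin{corollary} \label{cor:fpt}
Let $r,b,s$ be functions of $n$ with values as in Theorem \ref{th:main}. All \textsc{cnf}s have $(r,b,s)$-\textsc{dnnf}s of size $f(k)n^{O(1)}$, for some function $f$ of the primal treewidth $k$, if and only if $\Lambda=n^{o(1)}$. For $r=n^{\alpha}$ with fixed $0<\alpha<1$, this means that $b \geq n^{1-\alpha-o(1)}$ and $s \to \infty$.
\end{corollary}

By decomposability, a certificate always has fewer than $n/r$ balanced gates. So, at each scale $n^{\alpha}$, \textsc{fpt} size needs almost as many balanced gates as a certificate can hold.

The method also applies to individual formulas. Let $\varphi(G)$ be the monotone $2$-\textsc{cnf} with one clause per edge of a graph $G$. Let $\mmw_{r,b,s}(G)$ be the maximum matching width of $G$ \cite{Vatshelle}, with the decomposition trees restricted in the same way as the certificates (Definition \ref{def:width}).

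\begin{theorem} \label{th:instance}
For every $\Delta$ there is $\varepsilon>0$ with the following property. Let $G$ have $n$ vertices, all of degree between $1$ and $\Delta$, and let $w=\mmw_{r,b,s}(G)$. Then every $(r,b,s)$-\textsc{dnnf} for $\varphi(G)$ has size at least $2^{\varepsilon w}/3$, and there is one of size $O(4^{(\Delta+1)w}n)$ that is a Decision \textsc{dnnf}.
\end{theorem}

For monotone $2$-\textsc{cnf}s of bounded degree, this interpolates between the pathwidth bound for $1$-\textsc{nbp}s and the treewidth bound for \textsc{dnnf}s of Amarilli, Capelli, Monet and Senellart \cite{Amarilli}.

\subsection{Overview of our approach}
The hard instances of \cite{RazgonImb} are $\varphi(T[h,k])$, where $T[h,k]$ is the product of a complete ternary tree of height $h$ and a path on $k$ vertices. We use the same graphs with every edge subdivided $kh$ times. The subdivision serves only to obtain the constant $\theta$. The original formulas already require $\alpha$-imbalanced \textsc{dnnf}s of size $n^{\Omega((1-\alpha)k)}$ (Remark \ref{rem:original}).

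The frame of the proof is the bottleneck argument of \cite{RazgonAlgo,Bova}, which is also the route suggested in the conclusion of \cite{RazgonImb}. If a large matching leaves the variable set of a gate, then all assignments carried through that gate are positive on a large fixed set. A random satisfying assignment is unlikely to be positive on such a set, so many gates are needed. On a subdivided graph we can choose the distribution so that each edge of the matching contributes a factor close to $1/2$.

The argument of \cite{RazgonImb} relies on the fact that a Decision \textsc{dnnf} cannot separate a connected set of unfixed variables, and this fails under non-determinism. We use only the \emph{sizes} of the separated sets. Between consecutive balanced gates, a certificate yields a chain of nested sets that grows by at most $r$ vertices per step. We cut the bottom of the ternary tree into \emph{cells}, each accounting for $\Theta(r)$ vertices. The key combinatorial statement is that such a chain, if its matchings have size at most $w \leq kh$, can split at most $3^{w/k+1}$ cells, wherever it starts and ends. Every cell has to be split somewhere, and $b$ balanced gates provide only $2b+1$ chains. This gives the first term of $\Lambda$. For the second term we merge all the chains into one, which multiplies $w$ by at most $s$.

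For the upper bound, we recursively cut a tree decomposition into $O(\Lambda)$ pieces and process the pieces one after another, remembering $\log_3\Lambda+O(1)$ bags at a time.

\subsection{Structure of the paper}
Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:lower} derives the lower bounds from three lemmas. Two of them are proved in Subsections \ref{sec:spread} and \ref{sec:bottleneck}, and the combinatorial one in Section \ref{sec:engine}. Section \ref{sec:upper} contains the upper bounds and the proof of Corollary \ref{cor:fpt}. Section \ref{sec:conclusion} lists open problems. The appendix proves a standard lemma from Section \ref{sec:prelim}.

\section{Preliminaries} \label{sec:prelim}
\subsection{Graphs, subdivisions, and their CNFs}
Let $T[h]$ be the complete rooted ternary tree of height $h$, with leaves at height $0$. It has $m(h)=(3^{h+1}-1)/2$ nodes. We write $T_t$ for the set of descendants of a node $t$, including $t$. The graph $T[h,k]$ has vertex set $V(T[h]) \times [k]$. Its edges join $(t,i)$ to $(t,i+1)$, and $(t,i)$ to $(t',i)$ whenever $t$ and $t'$ are adjacent. Its maximum degree is at most $6$.

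Let $H$ be a graph without isolated vertices and let $L \geq 0$. The \emph{$L$-subdivision} $G$ of $H$ replaces each edge $e$ by a path $P(e)$ with the same ends and $L$ new inner vertices. For $L=0$ we have $G=H$.

\begin{definition}
An edge $e$ of $H$ is \emph{mixed} for $X \subseteq V(G)$ if $P(e)$ has a vertex in $X$ and a vertex outside $X$. We let $\nu(X)$ be the largest size of a matching of $H$ consisting of edges mixed for $X$.
\end{definition}

An edge mixed for $X \cup X'$ is mixed for $X$ or for $X'$. Hence
\begin{equation} \label{eq:subadd}
\nu(X \cup X') \leq \nu(X)+\nu(X').
\end{equation}

\begin{proposition} \label{prop:tw}
For $k \geq 2$, every subdivision of $T[h,k]$ has treewidth at most $k$.
\end{proposition}

\begin{proof}
Give each node $t$ of $T[h]$ the bag $\{t\} \times [k]$. Along each edge from a parent $t$ to a child $t'$, insert the bags $\{(t,j): j \geq i\} \cup \{(t',j): j \leq i\}$ for $i=1,\dots,k$. This is a tree decomposition of $T[h,k]$ of width $k$. Subdividing an edge only requires attaching a bag of size $3$.
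\end{proof}

The \textsc{cnf} $\varphi(G)$ has variables $V(G)$ and a clause $(x \vee y)$ for every edge $xy$ of $G$. Its primal graph is $G$. Since $G$ has no isolated vertices, $\varphi(G)$ depends on all its variables.

\subsection{DNNFs and their certificates}
We consider circuits with one output, whose input gates are literals or constants and whose other gates are binary conjunctions and disjunctions. For a gate $u$, let $\Var(u)$ be the set of variables occurring in the subcircuit of $u$. A circuit $B$ is a \textsc{dnnf} if the inputs $u_1,u_2$ of every conjunction satisfy $\Var(u_1) \cap \Var(u_2)=\emptyset$. Its size $|B|$ is its number of gates. In a Decision \textsc{dnnf}, every disjunction has the form $(\neg x \wedge u_0) \vee (x \wedge u_1)$. Up to a constant factor in size, this is the model called $\wedge_d$-\textsc{fbdd} in \cite{RazgonImb}. A circuit representing a \textsc{cnf} uses only variables of that \textsc{cnf}.

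A \emph{certificate} of $B$ is a rooted tree whose nodes are labelled by gates, with the output at the root. A conjunction node has two children, labelled by its two inputs. A disjunction node has one child, labelled by one of its inputs. The leaves are labelled by literals or by $True$. A certificate \emph{accepts} the assignments that satisfy all its literals. An assignment satisfies $B$ exactly when some certificate accepts it. It is \emph{carried through} a gate $u$ if it is accepted by a certificate with a node labelled $u$.

The next lemma is a form of the exchange argument used in \cite{Bova,RazgonAlgo}. Its proof is in the appendix.

\begin{lemma} \label{lem:exchange}
Let $u$ be a gate of a \textsc{dnnf} representing $\varphi(G)$. Let $xy$ be an edge of $G$ with $x \in \Var(u)$ and $y \notin \Var(u)$. Then there is $z \in \{x,y\}$ such that ${\bf g}(z)=1$ for every assignment ${\bf g}$ carried through $u$.
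\end{lemma}

\subsection{Vtrees and balanced nodes}
A \emph{vtree} on a set $S$ is a rooted tree in which every inner node has two children and the leaves are the elements of $S$. For a node $v$ of a vtree, $X_v$ is the set of leaves in its subtree. For a node $v$ of a certificate labelled by $u$, we set $X_v=\Var(u)$. The following definition thus covers both kinds of tree. Its parameters are a real $r \geq 1$ and integers $b \geq 0$, $s \geq 1$.

\begin{definition} \label{def:adm}
A node $v$ is \emph{large} if $|X_v|>r$, and \emph{small} otherwise. It is \emph{balanced} if it has two large children. The \emph{Strahler number} $\sigma(v)$ is $1$ if $v$ is a leaf. Otherwise it is the maximum of $\sigma$ over the children of $v$, increased by one if $v$ is balanced and its two children have equal values.

A tree is \emph{admissible} if it has at most $b$ balanced nodes and its root has Strahler number at most $s$. An \emph{$(r,b,s)$-\textsc{dnnf}} is a \textsc{dnnf} all of whose certificates are admissible.
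\end{definition}

\begin{remark} \label{rem:mono}
A balanced node whose children have values $\sigma_1 \geq \sigma_2$ has value $\max\{\sigma_1,\sigma_2+1\}$, which is monotone in both arguments. So an admissible tree stays admissible if some of its nodes cease to be balanced, for example because the sets $X_v$ shrink or $r$ grows.
\end{remark}

\begin{definition} \label{def:width}
Let $G$ be the $L$-subdivision of $H$. The \emph{width} of a vtree on $V(G)$ is the maximum of $\nu(X_v)$ over its nodes $v$. In the case $L=0$, the least width of an admissible vtree is denoted by $\mmw_{r,b,s}(G)$.
\end{definition}

\section{A lower bound for $(r,b,s)$-DNNFs representing CNFs of bounded treewidth} \label{sec:lower}

\begin{theorem} \label{th:technical}
Let $k \geq 2$ and $h \geq 1$. Let $G$ be the $kh$-subdivision of $T[h,k]$ and let $n=|V(G)|$. If $2k^3h^2 \leq r \leq n$, then every $(r,b,s)$-\textsc{dnnf} $B$ representing $\varphi(G)$ satisfies $|B| \geq 2^{-5k}\Lambda^{\theta k}/9$.
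\end{theorem}

The proof rests on three lemmas. The first is purely combinatorial and is proved in Section \ref{sec:engine}.

\begin{lemma} \label{lem:engine}
Let $k \geq 2$, $h \geq 1$, $L \geq 0$, and $c=(k-1)(L+1)+1$. Let $G$ be the $L$-subdivision of $T[h,k]$ and let $n=|V(G)|$. If $2ckh \leq r \leq n$, then every admissible vtree on $V(G)$ has width at least $k(\log_3\Lambda-5)$.
\end{lemma}

In this notation $kL \leq 2c$, and therefore
\begin{equation} \label{eq:n}
n=m(h)c+(m(h)-1)kL \leq 3c\,m(h) \leq \tfrac{9}{2}\,c\,3^h.
\end{equation}

In the other two lemmas, $G$ is the $L$-subdivision of an arbitrary graph $H$ without isolated vertices.

\begin{definition}
Let $1/2 \leq p \leq 1$. A random satisfying assignment ${\bf g}$ of $\varphi(G)$ is \emph{$p$-spread} if, for every matching $M$ of $H$ and every choice of a vertex $z_e$ on $P(e)$ for each $e \in M$,
\[ \Pr({\bf g}(z_e)=1 \text{ for all } e \in M) \leq p^{|M|}. \]
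\end{definition}

\begin{lemma} \label{lem:spread}
A $p$-spread assignment exists in each of the following cases.
\begin{enumerate}
\item $L \geq 1$ and $p=(1+1/L)/2$.
\item $L=0$, the degrees of $H$ are at most $\Delta$, and $p=(1-2^{-\Delta})^{1/(\Delta+1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lem:bottleneck}
Suppose that ${\bf g}$ is $p$-spread and that every admissible vtree on $V(G)$ has width at least $w$. Let $B$ be any \textsc{dnnf} representing $\varphi(G)$. Then ${\bf g}$ is accepted by an admissible certificate of $B$ with probability at most $3|B|p^w$. In particular, if $B$ is an $(r,b,s)$-\textsc{dnnf}, then $|B| \geq p^{-w}/3$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:technical}]
Here $L=kh$, so $c=k^2h-kh+k \leq k^2h$ and $r \geq 2ckh$. By Lemma \ref{lem:engine}, admissible vtrees have width at least $w=k(\log_3\Lambda-5)$. By \eqref{eq:n}, $\Lambda \leq n/r \leq 3^{h+1}$, so $w \leq L$. Lemmas \ref{lem:spread} and \ref{lem:bottleneck} now give
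\[
|B| \geq \frac{2^w}{3(1+1/L)^w} \geq \frac{2^w}{9}=\frac{2^{-5k}\Lambda^{\theta k}}{9}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
It remains to pad the formula to exactly $n$ variables. Let $G_h$ be the graph of Theorem \ref{th:technical} and let $n_h=|V(G_h)|$. The equality in \eqref{eq:n} gives $n_1=7k^2$. It also gives $n_{h+1} \leq 8n_h$, because $c$ and $L$ at most double while $m(h)$ and $m(h)-1$ at most quadruple. Take the largest $h$ with $n_h \leq n-2$. Then $n \leq 9n_h$ and $h \leq \log_3 n$. Let $\Phi_{n,k}$ be the \textsc{cnf} of the disjoint union of $G_h$ and a path on $n-n_h$ vertices. Its treewidth is at most $k$ by Proposition \ref{prop:tw}.

If $r>n_h$, then $\Lambda \leq 9$ and the claimed bound is less than $1$. Otherwise, take an $(r,b,s)$-\textsc{dnnf} $B$ for $\Phi_{n,k}$ and substitute $1$ for the variables of the path. The result represents $\varphi(G_h)$, and it is an $(r,b,s)$-\textsc{dnnf} by Remark \ref{rem:mono}. Since $\Lambda(n_h,r,b,s) \geq \Lambda/9$, Theorem \ref{th:technical} yields $|B| \geq 2^{-7k}\Lambda^{\theta k}/9 \geq 2^{-9k}\Lambda^{\theta k}$.
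\end{proof}

The lower bound of Theorem \ref{th:instance} is Lemma \ref{lem:bottleneck} combined with the second case of Lemma \ref{lem:spread}, with $\varepsilon=\log_2(1/p)$.

\begin{remark} \label{rem:original}
With $L=0$, Lemma \ref{lem:engine} says that $\mmw_{r,b,s}(T[h,k]) \geq k(\log_3\Lambda-5)$ whenever $2k^2h \leq r \leq n$. Apply the lower bound of Theorem \ref{th:instance} with $\Delta=6$. For $k \geq 2$ and $h$ large in terms of $k$ and $\alpha$, it shows that the formulas $\varphi(T[h,k])$ of \cite{RazgonImb} need $\alpha$-imbalanced \textsc{dnnf}s of size $n^{\Omega((1-\alpha)k)}$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:spread}} \label{sec:spread}
Suppose that $L \geq 1$. Choose a bit $\xi_u$ for each $u \in V(H)$ and an index $j_e \in [L]$ for each $e \in E(H)$, all uniformly and independently. If $P(e)=(x_0,\dots,x_{L+1})$ with $x_0=u$ and $x_{L+1}=v$, set
\[
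{\bf g}(x_j)=
\begin{cases}
(\xi_u+j) \bmod 2 & \text{if } j<j_e,\\
1 & \text{if } j=j_e,\\
(\xi_v+L+1-j) \bmod 2 & \text{if } j>j_e.
\end{cases}
\]
A vertex $u$ of $H$ receives the value $\xi_u$ from every incident edge, so ${\bf g}$ is well defined. Each clause along $P(e)$ either contains $x_{j_e}$ or has two variables with opposite values. Hence ${\bf g}$ satisfies $\varphi(G)$.

Given any value of $j_e$ other than $j$, the bit ${\bf g}(x_j)$ is uniform. As $\Pr(j_e=j) \leq 1/L$, we get $\Pr({\bf g}(x_j)=1) \leq (1+1/L)/2$. The values on $P(e)$ depend only on $\xi_u$, $\xi_v$ and $j_e$. They are therefore independent across the edges of a matching, which proves the first case.

The second case is due to Razgon \cite{RazgonAlgo}. Each edge selects one of its ends at random, and exactly the selected vertices get value $1$. The $|M|$ distinct vertices $z_e$ include an independent set of size at least $|M|/(\Delta+1)$. The members of this set are selected independently, each with probability at most $1-2^{-\Delta}$. \qed

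\subsection{Proof of Lemma \ref{lem:bottleneck}} \label{sec:bottleneck}
We may assume that $w>1$, since otherwise $3|B|p^w \geq 1$. A \emph{link} is a pair of gates $(u,u')$ where either $u'=u$, or $u$ is a disjunction and $u'$ is one of its inputs. There are at most $3|B|$ links. A certificate \emph{uses} $(u,u)$ if it has a node labelled $u$. It uses a link $(u,u')$ with $u' \neq u$ if it has a node labelled $u$ whose child is labelled $u'$. A link is \emph{wide} if $\nu(X) \geq w$ for some $X$ with
\begin{equation} \label{eq:sandwich}
\Var(u') \subseteq X \subseteq \Var(u).
\end{equation}

\begin{claim} \label{clm:wide}
Every admissible certificate uses a wide link.
\end{claim}

\begin{proof}
Going up the certificate, we build a vtree on $\Var(u)$ for each node labelled by a gate $u$. A constant gives the empty tree and a literal gives a single leaf. At a conjunction we join the trees of the two children under a new root; if one of them is empty, we keep the other. At a disjunction $u$ with child $u'$, we start from the tree of the child and add the elements of $\Var(u) \setminus \Var(u')$ one at a time. Each becomes a new leaf, joined to the current tree under a new root unless that tree is empty.

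The result is a vtree $\tau$ on $V(G)$. An inner node created at a disjunction has a leaf as a child. Since $r \geq 1$, it is not balanced and does not change the Strahler number. A node created at a conjunction is balanced exactly when that node of the certificate is. So $\tau$ is admissible, and it has a node $v$ with $\nu(X_v) \geq w$. Singletons have $\nu \leq 1$, so $v$ is an inner node. By construction, $X_v$ then satisfies \eqref{eq:sandwich} for a link used by the certificate.
\end{proof}

\begin{claim} \label{clm:prob}
Let $(u,u')$ be a wide link. Then ${\bf g}$ is accepted by a certificate using $(u,u')$ with probability at most $p^w$.
\end{claim}

\begin{proof}
We may assume that some certificate $\mathcal{C}$ uses the link. Fix a set $X$ satisfying \eqref{eq:sandwich} and a matching $M$ of at least $w$ edges mixed for $X$. For $e \in M$, the path $P(e)$ has an edge $xy$ with $x \in X$ and $y \notin X$. In particular, $x \in \Var(u)$ and $y \notin \Var(u')$.

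Suppose that $x \notin \Var(u')$ and $y \in \Var(u)$. Then both variables lie in $\Var(u) \setminus \Var(u')$. They do not occur in $\mathcal{C}$ below the node where the link is used. By decomposability, they do not occur elsewhere in $\mathcal{C}$ either. Decomposability also implies that no variable occurs twice in $\mathcal{C}$. So $\mathcal{C}$ accepts an assignment with $x=y=0$, which is impossible.

Hence Lemma \ref{lem:exchange} applies to $xy$ at $u$ or at $u'$. It gives a vertex $z_e$ of $P(e)$ that is positive in every assignment carried through both gates. The claim follows because ${\bf g}$ is $p$-spread.
\end{proof}

The lemma follows from Claims \ref{clm:wide} and \ref{clm:prob} by the union bound over the wide links. \qed

\section{Proof of Lemma \ref{lem:engine}} \label{sec:engine}
We first describe subsets of $V(G)$ in terms of the tree $T[h]$. The \emph{column} of a node $t$ is the vertex set of the subdivided path through $(t,1),\dots,(t,k)$. The columns are pairwise disjoint and have $c$ vertices each.

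\begin{definition}
Let $X \subseteq V(G)$. A node of $T[h]$ is \emph{full} for $X$ if its column is contained in $X$, \emph{empty} if its column is disjoint from $X$, and \emph{partial} otherwise. We say that $X$ \emph{splits} a set of nodes if this set contains both a full node and an empty node.
\end{definition}

\begin{lemma} \label{lem:basic}
At most $\nu(X)$ nodes are partial for $X$. If $X$ splits $\ell$ pairwise disjoint connected sets of nodes, then $\nu(X) \geq k\ell$.
\end{lemma}

\begin{proof}
Each partial node $t$ gives a mixed edge within $\{t\} \times [k]$, and these edges form a matching. Now let $A$ be a connected set with a full node $t$ and an empty node $t'$. For each $i \in [k]$, the path of $T[h,k]$ from $(t,i)$ to $(t',i)$ within $A \times \{i\}$ starts in $X$ and ends outside $X$. It therefore contains a mixed edge. The sets $A \times \{i\}$ are disjoint for different $i$ and for disjoint $A$.
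\end{proof}

Let $h_0$ be the least height with $m(h_0)>3r/c$, and put $m_0=m(h_0)$. Since $r \geq 2ckh$,
\begin{equation} \label{eq:cell}
m_0>6kh \quad\text{and}\quad cm_0/3>r.
\end{equation}
In particular $h_0 \geq 1$, and minimality gives $3^{h_0} \leq 3m(h_0-1) \leq 9r/c$. Put $q=3^{h-h_0}$. By \eqref{eq:n},
\begin{equation} \label{eq:q}
n/r \leq 81q/2.
\end{equation}
If $h_0>h$, then $\Lambda \leq n/r<3^5$ and Lemma \ref{lem:engine} is trivial. So assume that $h_0 \leq h$. A \emph{cell} is a set $T_t$ with $t$ of height $h_0$. There are $q$ cells, each with $m_0$ nodes.

\begin{definition}
A \emph{chain} is a sequence $X_0 \subseteq \dots \subseteq X_N$ of subsets of $V(G)$ with $|X_i \setminus X_{i-1}| \leq r$ for all $i \in [N]$. Its \emph{width} is $\max_i \nu(X_i)$. It \emph{splits} a cell if one of its members does.
\end{definition}

Nothing is required of $X_0$ and $X_N$. Note that a node full for $X_i$ is full for all later members, and a node empty for $X_i$ is empty for all earlier ones.

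In the next three lemmas we fix a chain $X_0,\dots,X_N$ of width at most $w$, where $w \leq kh$. The first says that the chain cannot jump over a cell. The second bounds the height of a subtree all of whose cells are split. The third combines the two to bound the total number of split cells.

\begin{lemma} \label{lem:nojump}
A cell that is not split by the chain contains a node that is full for all $X_i$, or a node that is empty for all $X_i$.
\end{lemma}

\begin{proof}
Suppose that an unsplit cell $Q$ has no full node for $X_0$ and no empty node for $X_N$. Let $i$ be least such that $Q$ has no empty node for $X_i$. If $i=0$, then all $m_0>w$ nodes of $Q$ are partial for $X_0$, contrary to Lemma \ref{lem:basic}. So $i>0$ and $Q$ has an empty node for $X_{i-1}$. Being unsplit, $Q$ has no full node for $X_{i-1}$. By Lemma \ref{lem:basic}, all but at most $2w$ nodes of $Q$ are empty for $X_{i-1}$ and full for $X_i$. By \eqref{eq:cell}, $|X_i \setminus X_{i-1}| \geq c(m_0-2w)>r$, a contradiction.
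\end{proof}

Call a node $t$ of height at least $h_0$ \emph{swept} if the chain splits every cell contained in $T_t$. The next proof is the classical three-branch argument for the pathwidth of trees (see \cite{Ellis}). It was applied to products of trees and paths in \cite{RazgonAlgo,RazgonImb}.

\begin{lemma} \label{lem:peak}
For every swept node $t$ of height $h_0+a$, there is an index $i(t)$ such that $X_{i(t)}$ splits $a+1$ pairwise disjoint connected subsets of $T_t$.
\end{lemma}

\begin{proof}
We use induction on $a$. For $a=0$ the set $T_t$ is a split cell. For $a>0$ the children $t_1,t_2,t_3$ of $t$ are swept. Number them so that $i(t_1) \leq i(t_2) \leq i(t_3)$, and put $i(t)=i(t_2)$. The set $T_{t_1}$ has a node full for $X_{i(t_1)}$, hence for $X_{i(t)}$. The set $T_{t_3}$ has a node empty for $X_{i(t_3)}$, hence for $X_{i(t)}$. So $X_{i(t)}$ splits the connected set $T_t \setminus T_{t_2}$, in addition to $a$ disjoint connected subsets of $T_{t_2}$.
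\end{proof}

\begin{lemma} \label{lem:count}
The chain splits at most $3^{w/k+1}$ cells.
\end{lemma}

\begin{proof}
Let $d=\lfloor w/k \rfloor$. By Lemma \ref{lem:basic}, no member of the chain splits more than $d$ disjoint connected sets. If the root is swept, Lemma \ref{lem:peak} gives $h-h_0+1 \leq d$. Then there are at most $3^{d-1}$ cells in all.

Suppose that the root is not swept. For $a \geq 0$, let $Y_a$ be the set of unswept nodes of height $h_0+a+1$ that have a swept child. Every split cell lies in $T_{t'}$ for a swept node $t'$ with an unswept parent, and this parent has at most two swept children. So the number of split cells is at most $\sum_a 2|Y_a|3^a$.

Fix $a$, and choose a swept child $t'$ of each $t \in Y_a$. For $t \in Y_a$, the set $T_t$ contains an unsplit cell. By Lemma \ref{lem:nojump}, $Y_a=Y^+ \cup Y^-$, where $t \in Y^+$ if $T_t$ has a node that is always full, and $t \in Y^-$ if $T_t$ has a node that is always empty.

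If $Y^+ \neq \emptyset$, take $t \in Y^+$ with $i(t')$ smallest, and let $X=X_{i(t')}$. This set splits $a+1$ disjoint connected subsets of $T_t$. It also splits $T_u$ for every other $u \in Y^+$. Indeed, $T_u$ has a node that is always full. It also has a node empty for $X_{i(u')}$, and this node is empty for $X$ because $i(t') \leq i(u')$. The sets $T_u$ with $u \in Y^+$ are pairwise disjoint. Hence $(a+1)+(|Y^+|-1) \leq d$, that is, $|Y^+| \leq d-a$.

Symmetrically, if $Y^- \neq \emptyset$, then taking $t \in Y^-$ with $i(t')$ largest gives $|Y^-| \leq d-a$. Thus $|Y_a| \leq 2\max\{0,d-a\}$, and the number of split cells is at most
\[
4\sum_{a=0}^{d-1}(d-a)3^a \leq 4 \cdot 3^d\sum_{j \geq 1}j3^{-j}=3^{d+1}. \qedhere
\]
\end{proof}

We now return to vtrees. Let $\tau$ be an admissible vtree on $V(G)$, and from here on let $w$ be its width. We extract chains from $\tau$ in two ways.

\begin{lemma} \label{lem:budget}
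$q \leq (2b+1)3^{w/k+1}$.
\end{lemma}

\begin{proof}
Since $q \leq 3^h$, we may assume that $w \leq kh$. We first show that every cell $Q$ is split by $X_v$ for some large node $v$ of $\tau$. Take a lowest $v$ such that at least $m_0/3$ nodes of $Q$ are full for $X_v$; the root of $\tau$ has this property. By \eqref{eq:cell}, $|X_v|>r$, so $v$ is large and has two children. For the set of either child, fewer than $m_0/3$ nodes of $Q$ are full and at most $w<m_0/6$ are partial. So some node of $Q$ is empty for both children, and hence for $X_v$. Thus $X_v$ splits $Q$.

The large nodes form a subtree of $\tau$ containing the root. Deleting the edges from balanced nodes to their children cuts it into at most $2b+1$ vertical paths. Along such a path, two consecutive sets differ by the set of a small node. So each path, read upwards, is a chain of width at most $w$. Together these chains split all $q$ cells, and Lemma \ref{lem:count} applies to each of them.
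\end{proof}

The second way follows the evaluation order that minimises the number of registers for an expression tree \cite{Sethi}. Related serialisations of conjunctions underlie the quasipolynomial simulations in \cite{Beame,BeameLiew}.

\begin{lemma} \label{lem:strahler}
$q \leq 3^{sw/k+1}$.
\end{lemma}

\begin{proof}
We may assume that $sw \leq kh$. We show by induction that, for every node $v$ of $\tau$, there is a chain from $\emptyset$ to $X_v$ in which each member is a union of at most $\sigma(v)$ sets of the form $X_u$ with $u$ a node of $\tau$.

For a leaf $v$, take $\emptyset,X_v$. If $v$ has a small child, take the chain of the other child and append $X_v$. Otherwise $v$ is balanced. Let its children be $v_1,v_2$ with $\sigma(v_1) \geq \sigma(v_2)$. Take the chain of $v_1$, followed by the chain of $v_2$ with $X_{v_1}$ added to every member. Each member is a union of at most $\max\{\sigma(v_1),\sigma(v_2)+1\}=\sigma(v)$ sets.

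At the root we obtain a chain from $\emptyset$ to $V(G)$. By \eqref{eq:subadd}, its width is at most $sw$. No node of $T[h]$ is always full or always empty along it, so it splits every cell by Lemma \ref{lem:nojump}. Now apply Lemma \ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:engine}]
By \eqref{eq:q} and Lemma \ref{lem:budget}, $n/(r(b+1)) \leq 3^{w/k+5}$. By \eqref{eq:q} and Lemma \ref{lem:strahler}, $n/r \leq 3^{sw/k+5}$, and so $(n/r)^{1/s} \leq 3^{w/k+5}$. Therefore $\log_3\Lambda \leq w/k+5$.
\end{proof}

\section{Upper bounds for Decision DNNFs} \label{sec:upper}
Both upper bounds use the usual compilation by case analysis on separators \cite{Darwiche,Oztok}. We state it in a form that keeps track of balanced gates.

\begin{definition}
A \emph{placement} of a \textsc{cnf} on a set $S$ gives each variable $x$ a set $A_x \subseteq S$. The sets $A_x$ must have distinct representatives, and $A_x \cap A_y \neq \emptyset$ must hold whenever $x$ and $y$ share a clause.

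Let $v$ be a node with children $v_1,v_2$ in a vtree on $S$. The \emph{sides} of $v$ are $X_{v_1}$, $X_{v_2}$ and $S \setminus X_v$. A variable $x$ is \emph{active} at $v$ if $A_x$ meets at least two sides of $v$.
\end{definition}

\begin{lemma} \label{lem:compile}
Let $\varphi$ be a \textsc{cnf} with a placement on $S$, where $|S| \geq 2$. Let $\tau$ be an admissible vtree on $S$ with at most $W$ active variables at each inner node. Then $\varphi$ has a Decision \textsc{dnnf} of size $O(2^W|S|)$ that is an $(r,b,s)$-\textsc{dnnf}. For $b=0$ it has no balanced gates.
\end{lemma}

\begin{lemma} \label{lem:layout}
Let $1 \leq r \leq n$, and let $R$ be a tree with at most $4n$ nodes and maximum degree at most $3$. There is an admissible vtree on $V(R)$ such that, for each inner node $v$, the edges of $R$ between different sides of $v$ can be covered by at most $\log_3\Lambda+13$ nodes of $R$.
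\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
Take a tree decomposition of the primal graph with width at most $k$ and at most $n$ nodes. For each variable $x$, attach a new leaf with bag $\{x\}$ to a bag containing $x$. Replace each node of degree $d>3$ by a path of $d$ copies, each inheriting one edge. The resulting decomposition has a tree $R$ with at most $4n$ nodes and maximum degree at most $3$.

Let $A_x$ be the set of nodes whose bags contain $x$. This is a placement on $V(R)$, with the new leaves as representatives. Take the vtree from Lemma \ref{lem:layout}. If $x$ is active at $v$, then the connected set $A_x$ contains both ends of an edge between different sides of $v$. So $x$ lies in the bag of one of the covering nodes. Apply Lemma \ref{lem:compile} with $W=(k+1)(\log_3\Lambda+13)$.
\end{proof}

\begin{proof}[Proof of the upper bound of Theorem \ref{th:instance}]
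Let $S=V(G)$, and let $A_x$ consist of $x$ and its neighbours. Take an admissible vtree of width $w$. A variable active at $v$ is an end of an edge leaving $X_{v_1}$ or $X_{v_2}$. By K\H{o}nig's theorem, the edges leaving $X_{v_i}$ are covered by at most $w$ vertices, so they have at most $(\Delta+1)w$ ends. Apply Lemma \ref{lem:compile} with $W=2(\Delta+1)w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fpt}]
If $\Lambda=n^{o(1)}$, then $\Lambda^{k+1}/n$ is bounded for each $k$. Theorem \ref{th:main}(2) then gives size $f(k)n^2$.

Conversely, suppose that size $f(k)n^d$ always suffices. Fix $k \geq 2$ and let $n$ be large. By Remark \ref{rem:mono}, we may increase $r$ to $\max\{r,2k^3(\log_3 n)^2\}$. This decreases $\Lambda$ by at most a polylogarithmic factor. So Theorem \ref{th:main}(1) gives $\limsup_n \log\Lambda/\log n \leq d/(\theta k)$. Since $k$ is arbitrary, $\Lambda=n^{o(1)}$.
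\end{proof}

\subsection{Proof of Lemma \ref{lem:compile}}
We may assume that $\varphi$ has no empty clause. For a set $U$ of variables, let $N(U)$ be the set of variables outside $U$ that share a clause with a variable of $U$. For an assignment ${\bf a}$ to $N(U)$, let $\varphi[U,{\bf a}]$ be the conjunction of the clauses meeting $U$, restricted by ${\bf a}$. It equals $\varphi$ when $U$ contains all variables, and $True$ when $U=\emptyset$. We use two kinds of step.
\begin{enumerate}
\item \emph{Decision on $x \in U$.} Assigning $x$ turns $\varphi[U,{\bf a}]$ into $False$ or into some $\varphi[U \setminus \{x\},{\bf a}']$, because $N(U \setminus \{x\}) \subseteq N(U) \cup \{x\}$.
\item \emph{Decomposition.} Suppose that $U$ is the disjoint union of $U_1$ and $U_2$, and that no clause meets both. Then $\varphi[U,{\bf a}]=\varphi[U_1,{\bf a}_1] \wedge \varphi[U_2,{\bf a}_2]$, where ${\bf a}_i$ is the restriction of ${\bf a}$ to $N(U_i)$.
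\end{enumerate}

For a node $v$ of $\tau$, let $U_v=\{x: A_x \subseteq X_v\}$. The distinct representatives give $|U_v| \leq |X_v|$. At an inner node $v$, start from $U_v$ and decide the variables of $U_v \setminus (U_{v_1} \cup U_{v_2})$ in a fixed order. Then decompose into $U_{v_1}$ and $U_{v_2}$, which is allowed by the definition of a placement. At a leaf $v$, decide the variable of $U_v$ if there is one. There are at most $2|S|$ steps in all.

Let $U$ be the set at a step made at an inner node $v$, and let $y \in N(U)$. Then $A_y$ meets $X_v$, since $U \subseteq U_v$. It is contained in neither $X_{v_1}$ nor $X_{v_2}$, since $U \supseteq U_{v_1} \cup U_{v_2}$. So $y$ is active at $v$. Similarly, for a leaf $v$, every $y \in N(U_v)$ is active at the parent of $v$. Hence $|N(U)| \leq W$ at every step.

Create one decision or conjunction for each step and each assignment to its set $N(U)$. The gate for $\varphi[U,{\bf a}]$ uses only variables of $U$, so we obtain a Decision \textsc{dnnf} of size $O(2^W|S|)$. A conjunction inside a decision has a literal as an input and is not balanced. A decomposition gate made at $v$ can be balanced only if $v$ is. Finally, a certificate contains one decomposition gate for each inner node of $\tau$, arranged as in $\tau$. So it is admissible by Remark \ref{rem:mono}. \qed

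\subsection{Proof of Lemma \ref{lem:layout}}
A \emph{piece} is a single node of $R$, or a connected set of nodes with at most two edges of $R$ leaving it. We need two facts about pieces. The first uses closure under least common ancestors, as in \cite{Fomin}. The second adapts the logarithmic bound on the pathwidth of trees \cite{Ellis}.

\begin{claim} \label{clm:partition}
Let $C$ be a piece and let $1 \leq \rho<|C|$. Then $C$ can be partitioned into at most $24|C|/\rho$ pieces of size at most $\rho$.
\end{claim}

\begin{proof}
Root the tree induced by $C$. While possible, mark a deepest node whose remaining subtree has more than $\rho$ nodes, and discard this subtree. This marks at least one and at most $|C|/\rho$ nodes. Also mark the at most two nodes of $C$ incident to edges leaving $C$. Let $Z$ be the closure of the marked set under least common ancestors. Closure at most doubles the size, so $|Z| \leq 2(|C|/\rho+2) \leq 6|C|/\rho$.

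There are at most $3|Z|$ components of $C \setminus Z$. Each has at most $\rho$ nodes, no edge leaving $C$, and at most one edge going up to $Z$. It also has at most one edge going down to $Z$, as otherwise it would contain the least common ancestor of two nodes of $Z$. These components and the single nodes of $Z$ form the required partition.
\end{proof}

\begin{claim} \label{clm:order}
Let a connected set of nodes be partitioned into $\ell$ pieces. The pieces can be ordered so that, for every prefix, the edges between the prefix and the remaining pieces are covered by at most $1+\log_3\ell$ nodes.
\end{claim}

\begin{proof}
We use induction on $\ell$, the case $\ell=1$ being trivial. Contract the pieces to obtain a tree $R'$ with $\ell$ vertices. Its degrees are at most $3$, and its vertices of degree $3$ are single nodes of $R$.

Take a vertex $z$ such that all components of $R'-z$ have size at most $\ell/2$. Walk from $z$ into each of the two largest components (or into the only one), always entering a largest subtree ahead, until a leaf is reached. This gives a path $z_1,\dots,z_j$ between two leaves of $R'$. A component hanging off this path has size at most $\ell/3$ if it hangs at $z$, and at most $\ell/4$ otherwise. At most one component $D_i$ hangs at $z_i$, and if there is one, then $z_i$ has degree $3$.

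List $z_1,D_1,z_2,D_2,\dots,z_j$, ordering each existing $D_i$ by induction. Consider a prefix ending at $z_i$ or within $D_i$. Apart from edges within $D_i$, it can cut only the edges from $z_i$ to $z_{i+1}$ and from $z_i$ to $D_i$. One node covers these, since $z_i$ is a single node if both exist. The cut edges within $D_i$ are covered by at most $1+\log_3(\ell/3)=\log_3\ell$ nodes.
\end{proof}

Put $\lambda=243\Lambda$. The \emph{level} of a piece $C$ is the least integer $j$, possibly negative, with $|C| \leq r\lambda^j$. We define a vtree $\tau_C$ on $C$ recursively. A single node gives a leaf. If $|C| \geq 2$ and $C$ has level $j$, apply Claim \ref{clm:partition} with $\rho=\max\{1,r\lambda^{j-1}\}$. Order the resulting pieces as $C_1,\dots,C_{\ell}$ by Claim \ref{clm:order}. Note that $\ell \leq 24\lambda \leq 3^8\Lambda$. Start with $\tau_{C_1}$ and, for $i=2,\dots,\ell$, join the current tree with $\tau_{C_i}$ under a new root. We show that $\tau_{V(R)}$ has the required properties.

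\emph{Covers.} Consider the node that attaches $\tau_{C_i}$. An edge between two of its sides leaves $C$, or leaves $C_i$, or joins $C_1 \cup \dots \cup C_{i-1}$ to the rest of $C$. These edges are covered by at most $2+2+(1+\log_3\ell) \leq \log_3\Lambda+13$ nodes.

\emph{Balanced nodes.} If $C$ has level at most $1$, then all $C_i$ have size at most $r$, and $\tau_C$ has no balanced node. A piece $C$ of level $j \geq 2$ creates at most $24|C|/(r\lambda^{j-1})$ new nodes, and its parts have level at most $j-1$. In particular, the pieces of level $j$ met in the recursion are pairwise disjoint. So the number of balanced nodes is at most
\[
\sum_{j \geq 2}\frac{96n}{r\lambda^{j-1}} \leq \frac{192n}{r\lambda}<b+1.
\]

\emph{Strahler number.} Joining trees of Strahler number at most $j-1$ one after another gives Strahler number at most $j$. By induction, if $j \geq 1$ and $C$ has level at most $j$, then $\tau_C$ has Strahler number at most $j$. The piece $V(R)$ has level at most $s$, since $r\lambda^s \geq 243n$. \qed

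\section{Conclusion} \label{sec:conclusion}
We have shown that imbalanced \textsc{dnnf}s do not have \textsc{fpt} size on \textsc{cnf}s of bounded primal treewidth, and that this remains true until certificates may contain nearly the largest possible number of balanced gates. The lower bounds allow arbitrary disjunctions, while the upper bounds use only decisions. So non-determinism improves the worst-case exponent by at most an additive constant.

The two bounds of Theorem \ref{th:main} differ by a factor of $2^{O(k)}n\Lambda^{\theta}$, and the exact exponent for a given $k$ remains open. The term $\Lambda^{\theta}$ arises because our construction remembers whole bags of $k+1$ variables, whereas the lower bound charges $k$ variables for each split set.

Theorem \ref{th:instance} raises two further questions. It is restricted to graphs of bounded degree, and we do not know which parameter should replace $\mmw_{r,b,s}$ for arbitrary graphs. It would also be useful to know how well $\mmw_{r,b,s}$ can be approximated efficiently, since Lemma \ref{lem:compile} turns an admissible vtree of small width into a small circuit.

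\appendix
\section{Proof of Lemma \ref{lem:exchange}}
Suppose that ${\bf g}_1$ and ${\bf g}_2$ are carried through $u$, with ${\bf g}_1(x)=0$ and ${\bf g}_2(y)=0$. For $i=1,2$, let $\mathcal{C}_i$ be a certificate that accepts ${\bf g}_i$ and has a node $v_i$ labelled $u$.

No leaf of $\mathcal{C}_2$ outside the subtree of $v_2$ carries a variable of $\Var(u)$. Otherwise the least common ancestor of this leaf and $v_2$ would be a conjunction whose inputs share a variable.

Replace the subtree of $v_2$ in $\mathcal{C}_2$ by the subtree of $v_1$ in $\mathcal{C}_1$. The result is a certificate. It accepts the assignment that agrees with ${\bf g}_1$ on $\Var(u)$ and with ${\bf g}_2$ elsewhere. This assignment falsifies $(x \vee y)$, a contradiction. \qed

\end{document}
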